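\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lema}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{clai}[theo]{Claim}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cube}{\{0,1\}^N}

\title{Differences of SAT Assignments\\ in Random Boolean Formul\ae}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two satisfying assignments of a Boolean formula differ on some set of variables. We ask which sets arise in this way in random $K$-SAT with $N$ variables and $N\alpha$ clauses. For $K=3$ there are two transitions, and we locate both exactly. With high probability, every set arises if $\alpha<1/3$; almost every set arises, but not every set, if $1/3<\alpha<4/3$; and only an exponentially small fraction of the sets arise if $\alpha>4/3$. For a set of $xN$ variables chosen in advance, with $0<x<1$, we prove a non-uniform sharp threshold for every $K\geq3$. It equals $1/(3x(1-x))$ when $K=3$ and $1/3\le x\le1/2$. For large $K$ the two transitions agree to leading order: all $2^N$ sets arise simultaneously up to density $(1-o_K(1))2^{K-1}\ln2$, and almost none arise beyond $2^{K-1}\ln 2$. More generally, for fixed $m$ and large $K$, the solutions contain a translate of every $m$-point subset of the hypercube up to density $(1-o_K(1))2^K\ln 2/m$, and this is asymptotically optimal.
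\end{abstract}

\section{Introduction and outline}

Take $N$ Boolean variables. A \emph{literal} is a variable or its negation, a \emph{$K$-clause} is a disjunction of $K$ literals on distinct variables, and a \emph{$K$-CNF formula} $F$ is a conjunction of $K$-clauses. We write $S(F)\subset\cube$ for the set of its satisfying assignments, or SAT-assignments. The random formula $F_K(N,N\alpha)$ consists of $M=\lfloor N\alpha\rfloor$ independent uniform $K$-clauses. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $N\to\infty$, with $K$ fixed.

The density at which $S(F)$ becomes empty has a long history. Friedgut \cite{Fr} proved that the transition is sharp. The second moment method placed it at $2^K\ln2-O(K)$ \cite{AM,AP}, and its exact position for large $K$ was obtained in \cite{DSS}. Recent preprints establish a limiting threshold \cite{Ca} and determine its value \cite{AV} for all $K\ge3$. For $K=3$ it is about $4.267$.

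To probe the shape of $S(F)$ below this threshold, M\'ezard, Mora and Zecchina \cite{MMZ} and Daud\'e, M\'ezard, Mora and Zecchina \cite{DMMZ} studied \emph{$x$-satisfiability}, the existence of two SAT-assignments at Hamming distance about $xN$. It is proved in \cite{DMMZ} that this property has a sharp threshold. It is also proved there that, for large $K$, an interval of intermediate distances is absent above density $(1+o_K(1))2^{K-1}\ln2$, although distance $N/2$ survives almost twice as long. Later work counted the clusters that this gap separates \cite{AR}, extended the sharp threshold to other constraints \cite{Is}, and studied paths between SAT-assignments \cite{WYYZ}.

\bigskip
The distance between two assignments records \emph{how many} variables they disagree on. Here we ask \emph{which} variables they can disagree on. We identify a set of variables with its indicator vector and write $\oplus$ for addition modulo $2$.

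\begin{defi}
The \emph{difference set} of a formula $F$ is
\[
\Delta(F)=\{\sigma\oplus\tau:\ \sigma,\tau\in S(F)\}.
\]
The formula is \emph{$D$-satisfiable} if $D\in\Delta(F)$. It is \emph{complete} if $\Delta(F)=\cube$.
\end{defi}

The distances studied in \cite{DMMZ} are the sizes of the members of $\Delta(F)$. The empty set $D$ gives ordinary satisfiability, and the full set gives Not-All-Equal (NAE) satisfiability. Apart from these two cases we know of no earlier study of $D$-satisfiability, or of completeness. It is natural to ask up to which density every set is a difference, and up to which density almost every set is. For random 3-SAT both questions have exact answers.

\begin{theo}\label{main3}
Let $F=F_3(N,N\alpha)$, with $\alpha>0$ fixed.
\begin{itemize}
\item[(i)] If $\alpha<1/3$, then $F$ is complete w.h.p.
\item[(ii)] If $\alpha>1/3$, then w.h.p.\ $\Delta(F)$ is disjoint from some subcube of codimension $O(\ln N)$. In particular, some set of $O(\ln N)$ variables is not a difference.
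\item[(iii)] If $\alpha<4/3$, then $2^{-N}|\Delta(F)|\to1$ in probability.
\item[(iv)] If $\alpha>4/3$, then $2^{-N}|\Delta(F)|\le e^{-cN}$ w.h.p., for some $c=c(\alpha)>0$.
\end{itemize}
\end{theo}

The value $4/3$ is one point of a curve. By a \emph{prescribed set of density $x$} we mean a deterministic sequence $D=D_N$ of sets of variables with $|D_N|/N\to x$. Put
\begin{equation}\label{bounds}
\alpha_{UB}(x)=\frac1{3x(1-x)},\qquad
\alpha_{LB}(x)=\begin{cases}
8/(3(1+x)^2)&\text{if }0<x\le1/3,\\
1/(3x(1-x))&\text{if }1/3\le x\le1/2,\\
4/3&\text{if }1/2\le x<1.
\end{cases}
\end{equation}

\begin{theo}\label{curve}
Let $D$ be a prescribed set of density $x\in(0,1)$. Then w.h.p.\ $F_3(N,N\alpha)$ is $D$-satisfiable if $\alpha<\alpha_{LB}(x)$, and w.h.p.\ it is not if $\alpha>\alpha_{UB}(x)$. For $1/3\le x\le1/2$ the threshold is therefore exactly $1/(3x(1-x))$.
\end{theo}

Thus no density $x\in(0,1)$ has a lower threshold than $x=1/2$. The proof uses the following counterpart of the sharp threshold theorem of \cite{DMMZ}.

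\begin{theo}\label{sharp}
Let $K\ge3$, and let $D$ be a prescribed set of density $x\in(0,1)$. There is a sequence $\alpha_N(K,D)$ such that, for every $\epsilon\in(0,1)$,
\[
\lim_{N\to\infty}\bP\bigl(F_K(N,N\alpha)\text{ is $D$-satisfiable}\bigr)=
\begin{cases}1&\text{if }\alpha=(1-\epsilon)\alpha_N(K,D),\\ 0&\text{if }\alpha=(1+\epsilon)\alpha_N(K,D).\end{cases}
\]
\end{theo}

For $K=3$, the freedom to choose $D$ after seeing the formula lowers the threshold from $4/3$ to $1/3$. For large $K$ this freedom makes no difference to leading order. We prove this in a more general form. Say that $(D_1,\dots,D_m)\in(\cube)^m$ is \emph{realized} by $F$ if there is a $\sigma$ with $\sigma\oplus D_a\in S(F)$ for all $a$. A formula is complete exactly when it realizes all pairs.

\begin{theo}\label{largeK}
For every $m\ge2$ there is a $K_0(m)$ such that the following holds for all $K\ge K_0(m)$.
\begin{itemize}
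\item[(i)] If $\alpha\le(1-K^{-1/3})\,2^K\ln2/m$, then w.h.p.\ $F_K(N,N\alpha)$ realizes all $m$-tuples.
\item[(ii)] If $\alpha\ge2^K\ln2/m$, then w.h.p.\ it realizes only an exponentially small fraction of them.
\end{itemize}
In particular, for large $K$ the formula is w.h.p.\ complete if $\alpha\le(1-K^{-1/3})2^{K-1}\ln2$, while $2^{-N}|\Delta(F)|$ is w.h.p.\ exponentially small if $\alpha\ge2^{K-1}\ln2$.
\end{theo}

Achlioptas and Moore \cite{AM} showed, with a better error term, that one particular set, the full set, is a difference up to about $2^{K-1}\ln2$. Theorem \ref{largeK} gives all $2^N$ sets at once. It shows in particular that every distance $0,1,\dots,N$ occurs up to asymptotically the same density, so the gap of \cite{DMMZ} cannot open earlier to leading order.

The theorem does not follow from a result for each single $D$ by a union bound, because the formula is unsatisfiable with probability at least $N^{-O(1)}$. We will exhibit one likely event, the same for all tuples, conditionally on which a given tuple fails with probability $\exp(-\Omega(K^{1/5}N))$.

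Several earlier ideas enter the proofs.
\begin{itemize}
\item The lower bound in Theorem \ref{curve} comes from a variant of unit clause propagation \cite{CF}. It meets a 2-SAT upper bound for the same reason as in the analysis of $(2+p)$-SAT in \cite{AKKK}. Our endpoint $x=1/3$ corresponds to $p=2/5$ there.
\item Zhang and Gao \cite{ZG} showed that $1/3$ is the threshold for a random 3-CNF to have an assignment with two true literals in every clause. Our certificate of completeness strengthens that property. The obstruction above $1/3$ is a version of the contradictory cycles of 2-SAT \cite{CR}.
\item Trading fixed variables for random clauses goes back to \cite{Fr}, and appears in \cite{Is,AbM,Ca}. In Section \ref{secK} we trade in the opposite direction, with the help of the online matching lemma of Feldman, Friedman and Pippenger \cite{FFP}.
\end{itemize}

Section \ref{secUB} contains all the upper bounds. Section \ref{secLB} proves the lower bounds for $K=3$, and Section \ref{secK} proves Theorem \ref{largeK}(i). The sharp threshold results needed in Section \ref{secLB}, including Theorem \ref{sharp}, are proved in Section \ref{secsharp}. Section \ref{conclu} lists what remains open.

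\section{Upper bounds: counting and hidden 2-clauses}\label{secUB}

Let $G_K(N,N\alpha)$ be the random formula with a Poisson number of clauses, of mean $N\alpha$. Equivalently, the possible clauses have independent Poisson multiplicities of mean
\begin{equation}\label{defp}
p=\frac{N\alpha}{2^K\binom NK},\qquad\text{so that}\quad p=\frac{3\alpha}{4(N-1)(N-2)}\quad\text{for }K=3.
\end{equation}
Adding clauses can only shrink $\Delta(F)$. Moreover, for any $\zeta>0$ the number of clauses is within $\zeta N$ of its mean, except with exponentially small probability. It therefore suffices to prove Theorems \ref{main3} and \ref{curve} for $G_3(N,N\alpha)$.

Given $D$, say that $\sigma$ \emph{obeys} a clause if both $\sigma$ and $\sigma\oplus D$ satisfy it. The \emph{type} of a clause is the number of its variables that lie in $D$. For a clause $\ell_1\vee\ell_2\vee\ell_3$ whose literals on $D$ are listed last, the condition on $\sigma$ is as follows.
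\begin{center}
\begin{tabular}{cl}
type&$\sigma$ obeys the clause if and only if\\ \hline
0&$\ell_1\vee\ell_2\vee\ell_3$ is true\\
1&$\ell_1\vee\ell_2$ is true\\
2&$\ell_1$ is true, or $\ell_2$ and $\ell_3$ have different values\\
3&$\ell_1,\ell_2,\ell_3$ do not all have the same value
\end{tabular}
\end{center}
Both upper bounds for $K=3$ come from the clauses of type 1.

\subsection{The counting bound}

We prove Theorem \ref{largeK}(ii). If $\alpha\ge2^K\ln2/m$, then $(1-2^{-K})^\alpha<2^{-1/m}$. Since $\bE|S(F)|=2^N(1-2^{-K})^M$, Markov's inequality gives $|S(F)|\le2^{N(1-1/m)}e^{-cN}$ w.h.p., for some $c>0$. A realized tuple is determined by $\sigma$ together with $m$ SAT-assignments. So the number of realized tuples is at most $2^N|S(F)|^m\le2^{mN}e^{-mcN}$. \qed

\subsection{Prescribed sets}

Let $K=3$, $|D|=xN$ and $n=N-|D|$. Delete the literal on $D$ from each clause of type 1. This produces a random 2-CNF on the $n$ variables outside $D$. Its clauses are independent and uniform, and their number is Poisson with mean
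\[
N\alpha\,|D|\binom n2\Big/\binom N3=\bigl(3\alpha x(1-x)+o(1)\bigr)\,n .
\]
If the original formula is $D$-satisfiable, this 2-CNF is satisfiable. By \cite{BBCKW}, for each $\zeta>0$ there is a $c>0$ such that, for large $n$, a random 2-CNF of density at least $1+\zeta$ is satisfiable with probability at most $e^{-cn}$. This proves the upper bound in Theorem \ref{curve}.

Now let $\alpha>4/3$, and choose a small $\zeta>0$ such that $3\alpha x(1-x)>1+2\zeta$ whenever $|x-\frac12|\le\zeta$. Sets with density in this window belong to $\Delta$ with uniformly exponentially small probability. The other sets form an exponentially small fraction of $\cube$. Hence $2^{-N}\bE|\Delta|$ is exponentially small, and Markov's inequality gives Theorem \ref{main3}(iv). \qed

\subsection{A small missing set above density $1/3$}

We prove Theorem \ref{main3}(ii). A clause $\bar\ell\vee a\vee b$ can be turned into either implication $\ell\Rightarrow a$ or $\ell\Rightarrow b$, by putting the remaining variable in $D$. Each literal thus has $3\alpha$ potential consequences on average, and we use them to build a contradiction.

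Write the formula as $G'\wedge G''$, where $G'$ and $G''$ are independent Poisson formul\ae\ of densities $\alpha'>1/3$ and $\alpha-\alpha'>0$. We explore $G'$ while maintaining a set $W$ of used variables, initially empty. To \emph{expand} a literal $\ell$ whose variable is in $W$, reveal all clauses $\bar\ell\vee a\vee b$ of $G'$ in which $a$ and $b$ are on variables outside $W$. For each of them, declare $a$ and $b$ to be children of $\ell$ and \emph{partners} of each other. Then add all their variables to $W$.

An \emph{attempt} proceeds as follows.
\begin{enumerate}
\item Pick a variable $y\notin W$, add it to $W$, and expand $y$ and $\bar y$. Give up unless each expansion reveals at least two clauses.
\item Choose two clauses from each expansion, and one child in each chosen clause. These four children are the roots of trees $T_1,T_2$ (below $y$) and $T_3,T_4$ (below $\bar y$).
\item Grow the four trees one after another by breadth-first expansion. Stop a tree when it has at least $N^{2/3}$ nodes, or when it has no unexpanded node of depth less than $\kappa\ln N$. Here $\kappa$ is a large constant.
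\end{enumerate}
The attempt succeeds if all four trees reach $N^{2/3}$ nodes. We make up to $\lceil\ln N\rceil$ attempts, so there are $O(N^{2/3}\ln N)$ expansions in all.

No clause is inspected twice. Indeed, $W$ only grows, and expanding $\ell$ inspects only clauses whose sole literal on $W$ is $\bar\ell$. Given the past, an expansion therefore reveals a Poisson number of clauses, with mean $3\alpha'/2-o(1)$ as long as $|W|=o(N)$. With probability $1-O(1/N)$ it reveals at most $\ln N$ clauses, no two of which share a new variable. W.h.p.\ this holds in all expansions, and then $|W|=O(N^{2/3}\ln^2N)$ throughout.

Outside this exceptional event, the trees dominate independent Galton--Watson trees, stopped in the same way, whose offspring is twice a Poisson variable of fixed mean $\lambda\in(1/2,3\alpha'/2)$. These trees are supercritical. For large $\kappa$, each reaches $N^{2/3}$ nodes within depth $\kappa\ln N$ with probability bounded away from $0$. So each attempt succeeds with conditional probability bounded away from $0$, and w.h.p.\ some attempt succeeds.

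Consider a successful attempt. There are $\Omega(N^{7/3})$ clauses $\bar a_1\vee\bar a_2\vee z$ with $a_1\in T_1$, $a_2\in T_2$ and $z$ on a variable outside $W$. Each belongs to $G''$ independently with probability $\Theta(N^{-2})$, so w.h.p.\ one of them does. In the same way, w.h.p.\ $G''$ contains a clause $\bar a_3\vee\bar a_4\vee z'$ with $a_3\in T_3$, $a_4\in T_4$ and $z'$ outside $W$.

Let $\Pi$ be the set of variables on the four paths from $y$ or $\bar y$ to $a_1,\dots,a_4$. Let $D_0$ consist of the variables of $z$, of $z'$, and of the partners of the nodes on these paths. The sets $\Pi$ and $D_0$ are disjoint and have size $O(\ln N)$. If $D$ contains $D_0$ and avoids $\Pi$, then the clauses along the paths and the two clauses from $G''$ all have type 1. An assignment obeying them would satisfy
\[
y\Rightarrow(a_1\wedge a_2),\qquad\bar a_1\vee\bar a_2,\qquad
\bar y\Rightarrow(a_3\wedge a_4),\qquad\bar a_3\vee\bar a_4 ,
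\]
which is impossible. These sets $D$ form the required subcube. \qed

\section{Lower bounds: split assignments and unit propagation}\label{secLB}

In this section $K=3$. Each lower bound is first proved with probability bounded away from $0$. A sharp threshold then gives high probability at every smaller density.

\subsection{Completeness below density $1/3$}

\begin{defi}
A \emph{split assignment} of a formula is an assignment $\sigma$ together with a partition $V_1\cup V_2$ of the variables, such that every clause has a true literal on $V_1$ and a true literal on $V_2$.
\end{defi}

One split assignment certifies all $2^N$ differences.

\begin{lema}\label{splitcomplete}
A formula with a split assignment is complete.
\end{lema}
\begin{proof}
Flipping variables within one part leaves a true literal of every clause in the other part. So for any $D$, both $\sigma\oplus(D\cap V_1)$ and $\sigma\oplus(D\cap V_2)$ are SAT-assignments. Their difference is $D$.
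\end{proof}

We regard a formula as a set of clauses, ignoring repetitions. A \emph{ring} is a cyclic sequence of $l\ge2$ distinct clauses $C_1,\dots,C_l$, with two distinct literals $a_i,b_i$ marked in each $C_i$, such that $a_{i+1}\in\{b_i,\bar b_i\}$ for all $i$ modulo $l$. The $i$th junction is \emph{straight} if $a_{i+1}=b_i$. A ring is \emph{bad} if all its junctions are straight, or if at most one is.

\begin{lema}\label{noring}
A 3-CNF formula without bad rings has a split assignment.
\end{lema}
\begin{proof}
Replace each clause by its three subclauses of length two. We claim that the resulting 2-CNF is satisfiable. Otherwise take a minimal unsatisfiable subformula. Whenever a literal occurs in it, so does its negation. We can therefore find an infinite sequence of 2-clauses $a_i\vee b_i$, contained in original clauses $C_i$, with $a_{i+1}=\bar b_i$.

Choose $i<j$ such that $C_i=C_j$ and $C_i,\dots,C_{j-1}$ are distinct. Consecutive clauses contain opposite literals, so $j\ge i+2$. There are two cases.
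\begin{itemize}
\item If $a_j\ne b_i$, mark $a_j$ and $b_i$ in $C_i$. Then $C_i,\dots,C_{j-1}$ is a ring with no straight junction.
\item If $a_j=b_i$, then $b_{j-1}=\bar a_j=\bar b_i=a_{i+1}$. Since $a_{i+1}\neq b_{i+1}$, we have $j-1>i+1$. Then $C_{i+1},\dots,C_{j-1}$ is a ring with exactly one straight junction.
\end{itemize}
Both rings are bad, which proves the claim.

Hence some $\sigma$ makes at least two literals true in every clause. Choose two such literals in each clause and join them by an edge. This defines a multigraph on the $N$ literals that are true under $\sigma$, with one edge per clause. A cycle in it would be a ring with all junctions straight. So it is a forest, and a proper 2-colouring of it gives $V_1$ and $V_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}(i)]
Let $\alpha<1/3$. Up to rotation, a bad ring of length $l$ has one of three patterns of junctions. Given the pattern, the ring is determined by the literals $b_i$ and by the third literal of each clause, which leaves at most $(2N)^l(2N-4)^l$ choices. It is present in $G_3(N,N\alpha)$ with probability at most $p^l$. By \eqref{defp}, these probabilities add up to at most
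\[
3\sum_{l\ge2}\Bigl(\frac{3\alpha N}{N-1}\Bigr)^l=O(1).
\]
The absence of a given ring is a decreasing event. By Harris's inequality, and since $1-u\ge e^{-2u}$ for $0\le u\le1/2$, the probability that there is no bad ring is bounded away from $0$.

By Lemma \ref{noring}, a split assignment thus exists with probability bounded away from $0$ at every density below $1/3$. This property has a sharp threshold by Theorem \ref{sharp2}, so it holds w.h.p.\ at every density below $1/3$. Lemma \ref{splitcomplete} concludes the proof.
\end{proof}

\subsection{Prescribed sets}

\begin{prop}\label{UC}
Let $D$ be a prescribed set of density $x\in(0,1)$, and let $\alpha<\alpha_{LB}(x)$. The probability that $G_3(N,N\alpha)$ is $D$-satisfiable is bounded away from $0$.
\end{prop}

\begin{proof}
Let $U$ be the complement of $D$. The \emph{active} variables of a clause are its variables in $U$ if it has type 0 or 1, and its variables in $D$ if it has type 2 or 3. Every clause has two or three active variables.

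We assign one variable per step, first those of $U$ (phase 1) and then those of $D$ (phase 2). A clause is \emph{examined} at the step which leaves it with a single unassigned active variable $w$. By the table in Section \ref{secUB}, either it is then obeyed whatever happens later, or it will be obeyed for exactly one value of $w$. In the second case it \emph{demands} that value.

An unassigned variable that has received a demand is \emph{pending}. At each step we give the first pending variable its demanded value. If none is pending, we set the first unassigned variable of the current phase to $0$. The procedure \emph{fails} if some variable receives two opposite demands. If it does not fail, the final assignment obeys all clauses.

\medskip\noindent\emph{The law of the demands.}
Consider a step that assigns $v$ and leaves $n$ variables of the current phase unassigned. Note that $n$ depends only on the number of the step. The clauses examined lie on triples $\{v,w,z\}$, where $w$ is one of these $n$ variables and $z$ is as in the table below. The last column counts the sign patterns, out of eight, that demand a given value of $w$.
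\begin{center}
\begin{tabular}{clc}
phase&third variable $z$&sign patterns\\ \hline
1&in $U$, assigned earlier&1\\
1&in $D$&2\\
2&in $U$&2\\
2&in $D$, assigned earlier&2
\end{tabular}
\end{center}
These triples are determined by the past, and none of them has been examined before. Given the past, the numbers of new demands for the $2n$ pairs (variable, value) are therefore independent Poisson variables. Their common mean is
\[
\mu=p\,(N+|D|-n-1)\ \text{ in phase 1},\qquad \mu=2p\,(N-n-1)\ \text{ in phase 2}.
\]
So $\mu=O(1/N)$, and with $u=n/N$ we have, uniformly over the steps,
\[
2n\mu=\begin{cases}\frac32\alpha\,u(1+x-u)+o(1),& 0\le u\le1-x+o(1),\quad\text{in phase 1},\\[2pt]
3\alpha\,u(1-u)+o(1),&0\le u\le x+o(1),\quad\text{in phase 2}.\end{cases}
\]
Up to $o(1)$, the maximum in phase 1 is $\frac38\alpha(1+x)^2$ if $x\le1/3$, and $3\alpha x(1-x)$ otherwise. The maximum in phase 2 is $3\alpha x(1-x)$ if $x\le1/2$, and $\frac34\alpha$ otherwise. Since $(1+x)^2-8x(1-x)=(3x-1)^2\ge0$, the overall maximum is $\alpha/\alpha_{LB}(x)$. Hence there is a $\zeta>0$ such that $2n\mu\le1-\zeta$ at all steps, for large $N$.

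\medskip\noindent\emph{The probability of success.}
Let $P_j$ be the number of pending variables after step $j$, with $P_0=0$. Let $R_j=\max(P_{j-1}-1,0)$ be the number carried over to step $j$, and put $q=1-e^{-\mu}$. Given the past, step $j$ does not fail with probability
\[
s_j=(1-q)^{R_j}(1-q^2)^{n-R_j}\ge\exp\bigl(-c(R_j+1)/N\bigr),
\]
where $c$ is a constant. Conditionally on no failure at this step,
\begin{equation}\label{chain}
P_j=R_j+\xi_j,\qquad\xi_j\sim\mathrm{Bin}\Bigl(n-R_j,\frac{2q}{1+q}\Bigr).
\end{equation}
Thus the probability of success is $\tilde\bE\prod_js_j$, where $\tilde\bE$ refers to the Markov chain \eqref{chain}.

The variable $\xi_j$ has conditional mean at most $1-\zeta$ and conditional second moment at most $2$. Also $P_{j-1}^2\ge R_j^2+2R_j$. It follows that
\[
\tilde\bE P_j^2-\tilde\bE P_{j-1}^2\le2-2\zeta\,\tilde\bE R_j .
\]
Summing over the $N$ steps gives $\sum_j\tilde\bE R_j\le N/\zeta$. By Jensen's inequality, the probability of success is at least $\exp(-c(1+1/\zeta))$.
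\end{proof}

Proposition \ref{UC} and Theorem \ref{sharp2} give the lower bound in Theorem \ref{curve}.

To deduce Theorem \ref{main3}(iii), let $\alpha<4/3$. Among the sets whose size is within $N^{2/3}$ of $N/2$, let $D_N$ be one that is least likely to be a difference. This is a prescribed set of density $1/2$, so it is a difference w.h.p. The sets of such sizes form a fraction $1-o(1)$ of $\cube$. Hence $2^{-N}\bE|\Delta(F)|\to1$, as required. \qed

\section{Large $K$ analysis}\label{secK}

\subsection{A conditional bound for one tuple}

Fix $m$. Throughout this section $K$ is large in terms of $m$, and $N$ is large in terms of $K$. By monotonicity we may take $\alpha=(1-K^{-1/3})2^K\ln2/m$. Set
\[
\delta=K^{-2/5},\qquad\eta=e^{-\delta K/8},\qquad b=\lceil\delta N\rceil,\qquad h=\lfloor K/2\rfloor .
\]
Generate each of the clauses $C_1,\dots,C_M$ as a uniform ordered tuple of $K$ distinct variables, with independent uniform signs. The \emph{head} of a clause is the set of its first $h$ variables, without their signs. We say that the heads \emph{expand} if, for every $s\le2mb$, the heads of any $s$ of the clauses cover at least $2ms$ variables.

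\begin{lema}\label{expand}
The heads expand w.h.p.
\end{lema}

\begin{prop}\label{onetuple}
Condition on any expanding list of heads. Then any given tuple $(D_1,\dots,D_m)$ fails to be realized with probability at most $2\exp(-K^{1/5}N/8)$.
\end{prop}

There are $2^{mN}$ tuples, and $K^{1/5}/8>m\ln2$ for large $K$. So these two statements imply Theorem \ref{largeK}(i).

The proposition rests on two further lemmas. The first reserves private variables for clauses that arrive in an unknown order.

\begin{lema}\label{online}
Suppose that the heads expand. There is a deterministic rule, depending only on the heads, with the following property. When at most $b$ distinct indices $t$ are presented one at a time, the rule gives each of them, on arrival, a set $V_t$ of $m$ variables from the head of $C_t$. The sets $V_t$ are pairwise disjoint.
\end{lema}

The second says that a random clause rarely removes much of a large set. Fix the tuple, and say now that $\sigma$ \emph{obeys} a clause if all the $\sigma\oplus D_a$ satisfy it. Let $H_2$ be the binary entropy function, with natural logarithms. Call $A\subset\cube$ \emph{large} if
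\[
\ln|A|\ge N\bigl(H_2(\delta)+\delta\bigr).
\]
For large $A$, let $Y(A,C)$ be the fraction of $A$ that does not obey the clause $C$. For any other $A$, put $Y(A,C)=0$.

\begin{lema}\label{moments}
For every fixed $A$, and conditionally on the head of $C_t$,
\[
\bE\,Y(A,C_t)\le m2^{-K},\qquad\bP\bigl(Y(A,C_t)>\eta\bigr)\le m^22^{1-K}\eta^2 .
\]
\end{lema}

The three lemmas are proved in Section \ref{seclemmas}.

\subsection{Proof of Proposition \ref{onetuple}}

The plan is to scan the clauses from last to first. Whenever a clause would remove more than a fraction $\eta$ of the remaining candidates, we enforce it by fixing $m$ variables. These decisions depend on the whole formula, so we first prove estimates that hold for all possible lists of decisions.

A \emph{script} is a set $B\subset\{1,\dots,M\}$ with $|B|\le b$, together with a word $w_t\in\{0,1\}^m$ for each $t\in B$. Present the elements of $B$ in decreasing order to the rule of Lemma \ref{online}, and let $V_t$ be the resulting sets. Define
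\begin{align*}
Q_t&=\{\sigma:\ \sigma|_{V_s}=w_s\text{ for all }s\in B\text{ with }s>t\}&&(0\le t\le M),\\
A_t&=\{\sigma\in Q_t:\ \sigma\text{ obeys }C_1,\dots,C_{t-1}\},\qquad Y_t=Y(A_t,C_t)&&(1\le t\le M).
\end{align*}
We use two features of these definitions. First, $Q_t$ depends only on the part of the script with indices greater than $t$, because the rule is online. Second, for a fixed script and fixed heads, $Q_t$ is deterministic and $A_t$ is a function of $C_1,\dots,C_{t-1}$. The clauses are independent given the heads, so Lemma \ref{moments} applies to $Y_t$ conditionally on $C_1,\dots,C_{t-1}$.

\medskip\noindent\emph{Few clauses remove much.}
Let $\mathcal E_1$ be the event that some script with $|B|=b$ has $Y_t>\eta$ for all $t\in B$. Since $M\le2^KN$ and $\eta/\delta\to0$ as $K\to\infty$,
\begin{equation}\label{E1}
\bP(\mathcal E_1)\le\binom Mb2^{mb}\bigl(m^22^{1-K}\eta^2\bigr)^b
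\le\Bigl(\frac{2^{m+1}e\,m^2\eta^2}{\delta}\Bigr)^b\le\eta^b\le e^{-K^{1/5}N/8}.
\end{equation}

\medskip\noindent\emph{The other clauses remove little more than expected.}
Put $\Lambda=mM2^{-K}$, so that $\Lambda\le(1-K^{-1/3})N\ln2\le N$. Let $\mathcal E_2$ be the event that some script has
\begin{equation}\label{E2def}
\sum_{t=1}^M\min(Y_t,\eta)>\Lambda+2\delta N .
\end{equation}
Fix a script and let $X_t=\min(Y_t,\eta)/\eta\in[0,1]$. By convexity, $e^{\delta X_t}\le1+(e^\delta-1)X_t\le1+(\delta+\delta^2)X_t$. Taking successive conditional expectations gives
\[
\bE\exp\Bigl(\delta\sum_tX_t\Bigr)\le\exp\bigl((\delta+\delta^2)\Lambda/\eta\bigr).
\]
By Markov's inequality, \eqref{E2def} has probability at most $\exp(-\delta^2N/\eta)$ for this script. The number of scripts is at most $2^{mb}(eM/b)^b\le e^{KN}$, and $\delta^2/\eta\ge2K$ for large $K$. Therefore
\begin{equation}\label{E2}
\bP(\mathcal E_2)\le e^{-KN}.
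\end{equation}

\medskip\noindent\emph{Choosing the script.}
Suppose that neither $\mathcal E_1$ nor $\mathcal E_2$ occurs. In view of \eqref{E1} and \eqref{E2}, it remains to show that the tuple is then realized.

Build a script by considering $t=M,M-1,\dots,1$ in turn. When we reach $t$, the decisions already made determine $Q_t$, and hence $Y_t$. Put $t$ in $B$ if $Y_t>\eta$ and fewer than $b$ indices have been selected so far. In that case choose $w_t$ so that every $\sigma$ with $\sigma|_{V_t}=w_t$ obeys $C_t$. Such a word exists: for each $a$, exactly one word makes all literals of $C_t$ on $V_t$ false under $\sigma\oplus D_a$, and $2^m>m$.

Since $\mathcal E_1$ does not occur, the final script has $|B|<b$. Consequently $Y_t\le\eta$ for all $t\notin B$.

Let $Z_t$ be the number of $\sigma\in Q_t$ that obey $C_1,\dots,C_t$. We prove by induction on $t$ that
\begin{equation}\label{induct}
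\ln Z_t\ge(N-mb)\ln2-(1+\eta)\sum_{s\le t,\ s\notin B}Y_s .
\end{equation}
Note first that, since $\mathcal E_2$ does not occur, the right-hand side is always at least
\begin{equation}\label{stilllarge}
(N-mb)\ln2-(1+\eta)(\Lambda+2\delta N)\ge N\bigl(K^{-1/3}\ln2-O(m\delta)\bigr)\ge N\bigl(H_2(\delta)+\delta\bigr).
\end{equation}
The last step uses $H_2(\delta)=O(K^{-2/5}\ln K)$.

For $t=0$, \eqref{induct} holds because $Z_0=|Q_0|\ge2^{N-mb}$. If $t\in B$, then $Q_{t-1}\subset Q_t$ and all of $Q_{t-1}$ obeys $C_t$, so $Z_t\ge Z_{t-1}$. If $t\notin B$, then $Q_{t-1}=Q_t$ and $|A_t|=Z_{t-1}$. By the induction hypothesis and \eqref{stilllarge}, $A_t$ is large. Hence
\[
Z_t=(1-Y_t)Z_{t-1}\ge e^{-(1+\eta)Y_t}Z_{t-1},
\]
where we used $Y_t\le\eta\le1/2$. This proves \eqref{induct}. In particular $Z_M>0$, so the tuple is realized. \qed

\subsection{Proofs of the lemmas}\label{seclemmas}

\begin{proof}[Proof of Lemma \ref{expand}]
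Let $1\le s\le2mb$ and $u=2ms/N$. Then $u\le5m^2\delta\le1/8$. The probability that some $s$ heads lie inside some set of $2ms$ variables is at most
\[
\binom Ms\binom N{2ms}u^{hs}\le\bigl(2m\,e^{2m+1}\,2^K\,u^{h-2m-1}\bigr)^s\le u^s,
\]
because $2^K8^{-h}\to0$ as $K\to\infty$. The bound $u^s$ is at most $8^{-s}$, and it tends to $0$ for fixed $s$ as $N\to\infty$. So its sum over $s$ tends to $0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{online}]
We reproduce the argument of \cite{FFP}. Replace each index $t$ by $m$ \emph{requests}, each adjacent to the variables in the head of $C_t$, and put $n=mb$. A set $X$ of at most $2n$ requests involves between $|X|/m$ and $2mb$ clauses, so it has at least $2|X|$ neighbours. We must serve up to $n$ requests online, with distinct neighbours.

For a set $X$ of unserved requests, let $g(X)$ be the number of its unused neighbours minus $|X|$. This function is submodular. We maintain the invariant that $g(X)\ge0$ whenever $|X|\le2n$. It holds at the start.

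Suppose that fewer than $n$ requests have been served and that a new request $r$ arrives. Call $X$ \emph{tight} if $r\notin X$, $|X|\le2n$ and $g(X)=0$. For $|X|\le 2n$ we have $g(X)\ge2|X|-(n-1)-|X|$, so tight sets have fewer than $n$ elements. If $X$ and $X'$ are tight, then $g(X\cup X')+g(X\cap X')\le0$, and both terms are non-negative by the invariant. So $X\cup X'$ is tight. Hence the union $T$ of all tight sets is tight.

Since $g(T\cup\{r\})\ge0$, the request $r$ has an unused neighbour that is not adjacent to $T$. Serve $r$ with the first such variable. For $X\not\ni r$, this lowers $g(X)$ by at most one, and does not lower it if $X$ is tight. The invariant is preserved.
\end{proof}

\begin{proof}[Proof of Lemma \ref{moments}]
We may assume that $A$ is large. Let $Y^{(a)}$ be the fraction of $\sigma\in A$ for which $\sigma\oplus D_a$ violates $C_t$. Then $Y=Y(A,C_t)\le\sum_aY^{(a)}$. The signs are uniform, so $\bE Y^{(a)}=2^{-K}$. This gives the first bound.

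Let $\sigma,\sigma'$ be independent and uniform in $A$. Averaging over the signs again,
\[
\bE\bigl[(Y^{(a)})^2\bigr]=2^{-K}\,\bP(\sigma\text{ and }\sigma'\text{ agree on all variables of }C_t).
\]
A Hamming ball of radius $\delta N$ has at most $e^{NH_2(\delta)}$ points. So $\sigma$ and $\sigma'$ are within distance $\delta N$ with probability at most $e^{-\delta N}$. Otherwise they disagree on at least $\delta N-h$ variables outside the head. The last $K-h\ge K/2$ variables of $C_t$ avoid all of these with probability at most $e^{-\delta K/2}+o(1)$.

Hence $\bE[(Y^{(a)})^2]\le2^{1-K}\eta^4$ for large $N$. By Cauchy--Schwarz, $\bE Y^2\le m^22^{1-K}\eta^4$. Markov's inequality gives the second bound.
\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{secsharp}

We treat two properties together. Each asserts the existence of a \emph{witness}.
\begin{itemize}
\item Case I: $D$ is a prescribed set of density $x\in(0,1)$, and a witness is a $\sigma$ such that $\sigma$ and $\sigma\oplus D$ are SAT-assignments.
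\item Case II: a witness is a split assignment.
\end{itemize}

\begin{theo}\label{sharp2}
Let $K\ge3$. In both cases there is a sequence $\alpha_N$, with $N\alpha_N\to\infty$, such that the following holds for every $\epsilon\in(0,1)$. W.h.p.\ $G_K(N,N\alpha)$ has a witness if $\alpha=(1-\epsilon)\alpha_N$, and w.h.p.\ it has none if $\alpha=(1+\epsilon)\alpha_N$.
\end{theo}

Case I implies Theorem \ref{sharp}, by monotonicity and the concentration of the number of clauses.

\subsection{The sharpness criterion}

Let $\mathcal Y$ be the increasing property of having no witness. The set of clauses present in $G=G_K(N,N\alpha)$ follows a product measure with parameter $1-e^{-p}$. We use Bourgain's theorem from the appendix of \cite{Fr}, in the following standard form (see also \cite[Section 5.2]{DMMZ}).

\begin{theo}[Bourgain]\label{bourgain}
A non-trivial increasing property $\mathcal Y$ has a sharp threshold provided that the following conditions hold, for every fixed $B$, whenever $\alpha=\alpha(N)$ keeps $\bP(G\in\mathcal Y)$ bounded away from $0$ and $1$.
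\begin{itemize}
\item[(a)] $p=o(1)$.
\item[(b)] W.h.p.\ no subformula of $G$ with at most $B$ clauses belongs to $\mathcal Y$.
\item[(c)] $\bP(G\wedge F_0\in\mathcal Y)\le\bP(G\in\mathcal Y)+o(1)$, uniformly over formul\ae\ $F_0\notin\mathcal Y$ with at most $B$ clauses.
\end{itemize}
\end{theo}

Fix such a sequence $\alpha(N)$. A formula with a witness is satisfiable, and $\bE|S(G)|=2^N\exp(-N\alpha2^{-K})$. So $\alpha$ is bounded and $p=O(N^{1-K})$, which gives (a).

\subsection{Small subformul\ae}

The expected number of sets of $s\le B$ distinct clauses of $G$ that span fewer than $(K-1)s$ variables is $O(N^{(K-1)s-1}p^s)=O(1/N)$. So w.h.p.\ any $s\le B$ clauses span at least $2s$ variables. By Hall's theorem, the clauses of any subformula of size at most $B$ can then be given pairwise disjoint pairs of their own variables.

In Case I, give each pair values for which its two literals are not both false under $\sigma$, and not both false under $\sigma\oplus D$. At most two of the four choices are excluded. In Case II, make both literals true and put their variables in different parts. In either case we obtain a witness for the subformula, which proves (b).

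It also follows that $N\alpha\to\infty$. Otherwise the number of clauses would be bounded in probability along a subsequence, and (b) would give $\bP(G\in\mathcal Y)\to0$ along it.

\subsection{Adding a bounded formula}

A \emph{candidate} is an assignment in Case I, and an assignment with a partition in Case II. A candidate is a witness if and only if it meets one condition for each clause. A \emph{pin} is the condition that a given literal be true and, in Case II, that its variable lie in a given part.

The \emph{classes} of variables are $D$ and its complement in Case I. In Case II all variables form one class. Every class has at least $cN$ variables, for some $c>0$. A \emph{random pin} has a specified class and part, and its literal is uniform among the literals on that class.

\begin{clai}\label{replace}
For every $\theta>0$ there is an $L$ such that, for large $N$, for every set $\mathcal W$ of candidates and every random pin,
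\[
\bP(\text{the pin eliminates all of }\mathcal W)\le\bP(L\text{ random clauses eliminate all of }\mathcal W)+\theta .
\]
\end{clai}
\begin{proof}
Let $E$ be the set of literals on the class whose pin eliminates all of $\mathcal W$. We may assume that the left-hand side exceeds $\theta$. Then at least $\theta cN$ variables carry a literal of $E$, so a random clause has all its literals in $E$ with probability at least $(\theta c/2)^K-o(1)$.

Such a clause eliminates all of $\mathcal W$, because a candidate that meets its condition respects the pin of one of its literals. For $L$ large, one of $L$ random clauses is of this kind with probability at least $1-\theta$.
\end{proof}

Let $F_0\notin\mathcal Y$ have $t\le KB$ variables. The restriction of one of its witnesses to these variables is a list of $t$ pins. Any witness of $G$ that respects them is a witness of $G\wedge F_0$.

The law of $G$ and the notion of witness are invariant under changing the signs of variables and under permuting variables within classes. We may therefore replace these pins by $t$ independent random pins, at a cost $O(1/N)$ for coinciding variables. Now apply Claim \ref{replace} to the pins one at a time, each time conditioning on everything else. This gives
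\[
\bP(G\wedge F_0\in\mathcal Y)\le\bP(G^+\in\mathcal Y)+t\theta+O(1/N),
\]
where $G^+$ is $G$ with $tL$ additional random clauses.

Since $N\alpha\to\infty$, adding the constant $tL$ to a Poisson variable of mean $N\alpha$ changes its law by $o(1)$ in total variation. So $\bP(G^+\in\mathcal Y)=\bP(G\in\mathcal Y)+o(1)$. As $\theta$ is arbitrary, (c) follows. Theorem \ref{bourgain} now yields Theorem \ref{sharp2}, with $\alpha_N$ the density at which $\bP(G\in\mathcal Y)=1/2$. \qed

\section{Discussion and Conclusion}\label{conclu}

The transitions have different causes for $K=3$ and for large $K$. For $K=3$, a prescribed difference turns some clauses into 2-clauses, and these become contradictory early. The counting argument of Section \ref{secUB} would rule out $|\Delta(F)|\sim2^N$ only above $\ln2/(2\ln\frac87)\approx2.6$, whereas the true threshold is $4/3$. Random 3-CNF formul\ae\ remain NAE-satisfiable at least up to density $1.5$ \cite{ACIM}. So for $4/3<\alpha<1.5$ there are two SAT-assignments that differ on every variable, although almost no set of variables is a difference.

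For large $K$, counting is the only obstruction to leading order. Let $D$ be a prescribed set of density $x\in(0,1)$. The expected number of assignments obeying all clauses is $2^N(1-2^{1-K}+2^{-K}(1-x)^K+o(1))^M$. Together with Theorem \ref{largeK}, this gives, for large $K$,
\[
(1-K^{-1/3})\,2^{K-1}\ln2-o(1)\ \le\ \alpha_N(K,D)\ \le\ \frac{2^K\ln2}{2-(1-x)^K}+o(1).
\]
To leading order, then, the threshold is the same for every fixed $x$. By contrast, the $x$-satisfiability threshold at $x=1/2$ is asymptotic to $2^K\ln2$ \cite{DMMZ}. The factor of two is due to the freedom to choose which variables differ.

Several questions remain open. For $K=3$ our bounds do not meet outside $1/3\le x\le1/2$, and we do not know the full range of $x$ on which $1/(3x(1-x))$ is the threshold. For a fixed $K\ge4$ we have not shown that completeness has a sharp threshold. We also do not know whether, for such $K$, completeness is lost strictly before $\Delta(F)$ ceases to contain almost all sets.

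\end{document}
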